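\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\fr}{\widehat{\nu}}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Clustering piecewise stationary processes\\ with endogenous change points}
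\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piecewise stationary samples can be clustered according to the set of stationary ergodic distributions of their segments. We ask what happens when the change points depend on the data, so that the segments are subject to selection. For every stationary ergodic process we find the critical segment length, which is a partial sum of its Hsu--Robbins series. Above this length no choice of change points biases the frequencies, even if it is made with knowledge of the future; otherwise a simple stopping rule does. For finite alphabets we also determine which distributions a process can be made to imitate. For distributions with strong mixing coefficients $O(a(t))$ and samples of size $n$ with segments of length at least $\ell_n$, consistent clustering is shown to be possible if and only if $a(1)+\dots+a(n)=o(\ell_n)$. Under ergodicity alone the segments must be of linear length, whereas any $\ell_n\to\infty$ is enough when the change points are independent of the data. One algorithm, which knows neither $a$ nor $\ell_n$, attains all of these thresholds.
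\end{abstract}

\section{Introduction}
A long record of a user, a patient or a machine usually passes through several regimes. When many such records are to be sorted into groups, it is reasonable to put together those that visit the same regimes, whatever the order and the duration of the visits. Khaleghi and Ryabko \cite{KR19} gave this idea a nonparametric form. Each regime is an arbitrary stationary ergodic process, a sample is a concatenation of segments drawn from different regimes, and two samples belong to one cluster if they have the same set, or \emph{bag}, of regimes. They showed that the clusters can be recovered consistently. In their model the change points are fixed before the data are drawn, and every segment takes up a fixed fraction of the sample.

In practice a change of regime is often a response to the data. A device is replaced when it misbehaves, a treatment is abandoned when it fails, and a job is kept for as long as it goes well. We call such change points \emph{endogenous}. They introduce selection: the stretches that are allowed to run for a long time need not be typical of the regime that produces them. With a bounded number of long segments the ergodic theorem leaves no room for this effect. With a growing number of segments it is no longer clear that the frequencies in a sample say anything about its regimes. This leads to the question studied here.
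\begin{center}
\emph{How long must the segments be for the bag to be recognizable,\\ if the change points may depend on the data?}
\end{center}

Let $n$ be the sample size and $\ell_n$ a lower bound on the segment lengths. Let $p(t)$ be the probability that the frequency of a given event in $t$ observations of a regime is off by more than a given amount. Our \emph{main result} is that \emph{selection leaves the frequencies intact if and only if $p(1)+\dots+p(n)=o(\ell_n)$}, for all events and all amounts. The condition is sufficient even if the segments are arbitrarily dependent and the change points are chosen with knowledge of the future. It is necessary even if the underlying paths are independent and the change points are stopping times. For finite alphabets we go on to describe the exact set of distributions that a regime can imitate when it is restarted at a vanishing fraction of the time steps. Foresight does not enlarge this set, and for a generic ergodic regime it contains every stationary process.

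These results lead to a sharp threshold for clustering. For regimes whose strong mixing coefficients are $O(a(t))$, a simple algorithm is consistent if $a(1)+\dots+a(n)=o(\ell_n)$. If this condition fails then \emph{no algorithm is consistent}, whether or not it is based on frequencies. For $a(t)=t^{-\gamma}$ the critical length is $n^{1-\gamma}$ if $\gamma<1$, it is $\log n$ if $\gamma=1$, and it is bounded if $\gamma>1$. One consequence concerns the assumption of linear segment lengths in \cite{KR19}. For change points that do not depend on the data it can be weakened to $\ell_n\to\infty$. For endogenous change points it still suffices, and under ergodicity alone it cannot be weakened at all.

Consistent clustering of stationary ergodic samples goes back to \cite{R10c,KRMP16}. The corresponding change-point problems are treated in \cite{KR12,KR14,KR16}, always with a fixed number of deterministic change points; see also \cite{R19}. Recent work on multiple changes in Markov chains \cite{BLM26} and on recurring means \cite{GIZ26} concerns narrower models. Endogenous switching has been studied in parametric econometric models, for example in \cite{KPS08}. For independent observations, the effect of data-dependent sample sizes is analysed in \cite{HPS14,SRR21}, and the first of these papers compares stopping times with times that see the future. The series $\sum_t p(t)$ was introduced by Hsu and Robbins \cite{HR47}, and its behaviour for mixing sequences is well studied \cite{B87,Rio17}. One of our lemmas uses the record-counting argument that is applied to persistence probabilities in \cite{AGP18}. We are not aware of earlier work on endogenous change points between general ergodic regimes.

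\section{Preliminaries}
We write $u..v$ for $\{u,\dots,v\}$ and $z^+$ for $\max\{z,0\}$. The alphabet $\X$ is either $\R$ or a finite set, and a process is a probability measure on $\X^\N$. A \emph{cube} of dimension $u$ is a half-open dyadic cube in $\R^u$ in the first case, and a word of length $u$ in the second. Fix an enumeration $B_1,B_2,\dots$ of all cubes in which $B_v$ has dimension at most $v$.

A \emph{local function} of order $u$ is a measurable map $f:\X^u\to[0,1]$. Its mean under a stationary process $\mu$ is denoted by $\mu(f)$. For an infinite sequence $\langle X_t\rangle_{t\in\N}$ and for a finite sequence $\y=Y_{1..n}$ we put, respectively,
\[
S_t(f):=\sum_{i=1}^{t}f(X_{i..i+u-1}),\qquad S(\y,f):=\sum_{i=1}^{n-u+1}f(Y_{i..i+u-1}).
\]
The blocks of $u$ consecutive symbols in these sums are called windows. The frequency of a cube $B$ in $\y$ is $\fr_\y(B):=S(\y,\I_B)/n$, where $\I_B$ is the indicator of $B$. Let $\F$ be the countable family of all functions $\I_B$ and $1-\I_B$. If $\mu$ is stationary ergodic then $S_t(f)/t\to\mu(f)$ almost surely and in $L^1$.

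\begin{definition}[Distributional distance \cite{Gray88}]
For processes or frequency functions $\nu,\nu'$ let
\[
d(\nu,\nu'):=\sum_{v\in\N}2^{-v}|\nu(B_v)-\nu'(B_v)|.
\]
\end{definition}
Convergence in $d$ is the same as convergence on every cube.

\begin{definition}[Hsu--Robbins sums]
For a stationary ergodic process $\mu$, a local function $f$ and $\epsilon>0$ let
\[
p_\mu(t;f,\epsilon):=\mu\big(S_t(f)>(\mu(f)+\epsilon)t\big),\qquad
H_\mu(n;f,\epsilon):=\sum_{t=1}^n p_\mu(t;f,\epsilon).
\]
\end{definition}
The ergodic theorem gives $H_\mu(n;f,\epsilon)=o(n)$.

\paragraph{Mixing coefficients.}
For a stationary process $\mu$, the strong mixing coefficient $\alpha_\mu(t)$ is the supremum of $|\mu(E\cap E')-\mu(E)\mu(E')|$ over $s\in\N$, events $E$ determined by $X_{1..s}$ and events $E'$ determined by $\langle X_i\rangle_{i\ge s+t}$. The coefficient $\beta_\mu(t)$ is the supremum over $s$ of the total variation distance between the joint law of these two sequences and the product of their laws. We have $\alpha_\mu(t)\le\min\{\beta_\mu(t),1/4\}$, and $\mu$ is ergodic if $\alpha_\mu(t)\to0$.

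\section{Problem formulation}
\paragraph{Samples and switching rules.}
A \emph{bag} is a finite set $\M$ of stationary ergodic processes, called regimes. As in \cite{KR19}, each segment of a sample is an initial piece of its own row in an array of random variables. For $\mu\in\M$ and $j\in\N$ let $\x^\mu_j=\langle X^\mu_{j,t}\rangle_{t\in\N}$ be a \emph{row} with distribution $\mu$. All rows are defined on one probability space, and their joint distribution is arbitrary unless we say otherwise.

A \emph{switching rule} specifies, for each $n$, a random number $k$ of segments, random change points $0=\tau_0<\tau_1<\dots<\tau_k=n$ and random regimes $\mu_1,\dots,\mu_k\in\M$, all on the same probability space. The sample $\y=Y_{1..n}$ is given by
\[
Y_{\tau_{j-1}+t}:=X^{\mu_j}_{j,t},\qquad t\in1..\tau_j-\tau_{j-1},\quad j\in1..k.
\]
The dependence on $n$ is left implicit. We allow $\mu_{j+1}=\mu_j$, in which case the regime is restarted; the impossibility result for clustering does not use this freedom. The \emph{share} $\theta_\mu$ of a regime is the fraction of the sample that it generates. The \emph{nominal distribution} of the sample is the random mixture $\bar\mu:=\sum_{\mu\in\M}\theta_\mu\mu$.

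\begin{definition}[Exogenous and causal rules]
A rule is \emph{exogenous} if its change points and regimes are jointly independent of the array of rows. It is \emph{causal} if there is a random seed, independent of the array, such that for each $t$ the seed and $Y_{1..t}$ determine whether a segment starts at time $t+1$ and, if so, its regime.
\end{definition}
A general rule need be neither: it may inspect all the rows before it places the first change point. The model of \cite{KR19} has deterministic rules with a fixed $k$.

\paragraph{Clustering problem.}
Throughout, $\ell_n\in1..n$ is a deterministic sequence with $\ell_n\to\infty$, and $\lambda\in(0,1]$. A rule is \emph{admissible} if, for all large enough $n$, every segment has length at least $\ell_n$ and every regime in the bag has share at least $\lambda$. The second requirement concerns the total time spent in a regime, which may be spread over many segments.

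We are given samples $\y_1,\dots,\y_N$ of length $n$, each with its own bag, rows and admissible rule. They may be dependent. The ground truth $\G$ is the partition of $1..N$ in which two indices are together exactly when their bags coincide. The number $m$ of clusters and the number $\lambda$ are known. Equal sample lengths are assumed only to simplify the notation.

\begin{definition}[Consistency]
A clustering function is \emph{weakly consistent} on a class of such problems if, on each of them, it outputs $\G$ with probability tending to $1$ as $n\to\infty$. It is \emph{strongly consistent} if, on each of them, it almost surely outputs $\G$ for all large enough $n$.
\end{definition}

\section{Main Results}
We first determine when selection can distort the frequencies of a single regime, and what it can turn them into. We then give a clustering algorithm and show that its requirement on the segment lengths is optimal. All proofs are in Section~\ref{sec:proofs}. The central condition on a regime $\mu$ is
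\begin{equation}\label{eq:H}
H_\mu(n;f,\epsilon)=o(\ell_n)\qquad\text{for all }f\in\F\text{ and }\epsilon>0.
\end{equation}

\begin{theorem}[Critical segment length]\label{thm:critical}
Let $\mu$ be stationary ergodic, and consider samples with the bag $\{\mu\}$. The following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:H} holds.
\item[(ii)] For every joint distribution of the rows and every rule with $k\le n/\ell_n$, we have $d(\fr_\y,\mu)\to0$ in probability.
\item[(iii)] For independent rows and every causal rule whose segments all have length at least $\ell_n$, we have $d(\fr_\y,\mu)\to0$ in probability.
\end{enumerate}
\end{theorem}

To describe what selection can achieve, let $\X$ be finite and consider one infinite sequence $Y_1,Y_2,\dots$ built from independent rows with distribution $\mu$, with change points $\tau_1<\tau_2<\cdots$. The condition $\tau_j/j\to\infty$ says that restarts take place at a vanishing fraction of the time steps.

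\begin{definition}[Imitable distributions]
Let $\Lambda(\mu)$ be the set of stationary processes $\nu$ such that
\[
\sum_{t\in\N}\mu\big(d(\fr_{X_{1..t}},\nu)<\epsilon\big)=\infty\qquad\text{for every }\epsilon>0,
\]
and let $\K(\mu)$ be the closed convex hull of $\Lambda(\mu)$.
\end{definition}

\begin{theorem}[What a regime can imitate]\label{thm:imitate}
Let $\X$ be finite, let $\mu$ be stationary ergodic and let the rows be independent.
\begin{enumerate}
\item[(i)] With probability $1$, simultaneously for all sequences of change points with $\tau_j/j\to\infty$, every limit point of $\fr_{Y_{1..n}}$ belongs to $\K(\mu)$.
\item[(ii)] For every $\nu\in\K(\mu)$ there is a causal rule with $\tau_j-\tau_{j-1}\to\infty$ under which $\fr_{Y_{1..n}}\to\nu$ almost surely.
\item[(iii)] We have $\K(\mu)=\{\mu\}$ if and only if $\sum_t p_\mu(t;f,\epsilon)<\infty$ for all $f\in\F$ and $\epsilon>0$. On the other hand, for a residual set of ergodic $\mu$, the set $\K(\mu)$ contains all stationary processes.
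\end{enumerate}
\end{theorem}

We return to general alphabets and bags.

\begin{proposition}[Frequencies follow the nominal distribution]\label{prop:nominal}
Suppose that $k\le n/\ell_n$ for all large $n$. Then $d(\fr_\y,\bar\mu)\to0$ in probability in each of the following cases:
\begin{enumerate}
\item[(a)] every regime satisfies \eqref{eq:H};
\item[(b)] the rule is exogenous.
\end{enumerate}
The convergence is almost sure in each of the following cases:
\begin{enumerate}
\item[(c)] $\liminf_n\ell_n/n>0$;
\item[(d)] the rows are independent, $\ell_n$ is nondecreasing, $\ell_{2n}=O(\ell_n)$, and $\sum_t p_\mu(t;f,\epsilon)/\ell_t<\infty$ for all $\mu\in\M$, $f\in\F$ and $\epsilon>0$.
\end{enumerate}
\end{proposition}

Samples with the same bag may have different nominal distributions, so $d$ cannot be used to cluster them. Instead we measure how far each of two distributions is from dominating a $\lambda$-fraction of the other:
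\begin{equation}\label{eq:D}
D(\nu,\nu'):=\sum_{v\in\N}2^{-v}\Big[\big(\lambda\nu(B_v)-\nu'(B_v)\big)^++\big(\lambda\nu'(B_v)-\nu(B_v)\big)^+\Big].
\end{equation}
Detecting a mixture component by domination is a familiar idea in mixture proportion estimation \cite{BLS10}. Here it removes the need to locate the change points. Algorithm~\ref{alg} combines $D$ with the farthest-point scheme used in \cite{R10c,KRMP16,KR19}. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Clustering with endogenous change points}\label{alg}
\begin{algorithmic}[1]
\State {\bf INPUT}: samples $\y_1,\dots,\y_N$ of length $n$, number $m$ of clusters, parameter $\lambda$
\State Compute $\fr_{\y_i}(B_v)$ for $i\in1..N$ and $v\le\log_2n$
\State Let $\widehat D(i,j)$ denote $D(\fr_{\y_i},\fr_{\y_j})$ with the sum in \eqref{eq:D} restricted to $v\le\log_2n$
\State $c_1\gets1$
\For{$r=2..m$}
\State $c_r\gets\argmax_{i\in1..N}\min_{s<r}\widehat D(i,c_s)$
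\EndFor
\For{$i=1..N$}
\State Put $i$ into the cluster with index $\argmin_{r\in1..m}\widehat D(i,c_r)$
\EndFor
\State {\bf OUTPUT}: the $m$ clusters
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Consistency of Algorithm~\ref{alg}]\label{thm:alg}
Let the rules be admissible. Algorithm~\ref{alg} is weakly consistent if each sample falls under case (a) or (b) of Proposition~\ref{prop:nominal}, and strongly consistent if each falls under case (c) or (d). It uses $O(Nn\log^2n+mN\log n)$ operations.
\end{theorem}

Let $a:\N\to(0,1]$ be nonincreasing with $a(t)\to0$, and put $A(n):=\sum_{t=1}^na(t)$. Denote by $\mathcal P(a)$ the class of stationary processes with $\alpha_\mu(t)=O(a(t))$.

\begin{theorem}[Sharp threshold for clustering]\label{thm:sharp}
Let $\lambda\le1/10$, and let $\ell_n\le n/4$ for all large $n$. Consider problems with regimes in $\mathcal P(a)$ and admissible rules.
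\begin{enumerate}
\item[(i)] If $A(n)=o(\ell_n)$, then Algorithm~\ref{alg} is weakly consistent.
\item[(ii)] Otherwise, for every $\epsilon>0$ there are two such problems, with $N=3$ and $m=2$, such that every clustering function errs on one of them with probability at least $1/2-\epsilon$ for infinitely many $n$. In these problems the regimes are binary with $\beta_\mu(t)=O(a(t))$, the samples and the rows are independent, the rules are causal, and consecutive segments have different regimes.
\end{enumerate}
\end{theorem}

\begin{corollary}[Ergodicity alone]\label{cor}
Let $\lambda$ and $\ell_n$ be as in Theorem~\ref{thm:sharp}, and allow all stationary ergodic regimes. For admissible exogenous rules a weakly consistent clustering function always exists. For admissible causal rules, and likewise for all admissible rules, one exists if and only if $\liminf_n\ell_n/n>0$.
\end{corollary}

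\section{Proofs}\label{sec:proofs}
We begin with a lemma that bounds, by sums of the same kind, what can be gained with foresight and what can be gained by stopping. Part (b) counts the records of a reversed walk; compare \cite[Section~2]{AGP18}.

\begin{lemma}\label{lem:walk}
Let $g_1,g_2,\dots$ be a stationary sequence with $g_i\le1$. Put $G_0:=0$, $G_t:=g_1+\dots+g_t$ and $\sigma:=\inf\{t\ge1:G_t\le0\}$. For all $n\in\N$ and $\epsilon>0$,
\begin{enumerate}
\item[(a)] $\displaystyle\max_{t\in0..n}G_t\le|\{t\in1..n:G_t>0\}|$;
\item[(b)] $\displaystyle\E\min\{\sigma,n\}\ge\epsilon\sum_{t=1}^n\Pr(G_t>\epsilon t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $G_t>0$, and let $s$ be the last time before $t$ with $G_s\le0$. Then $G_t\le t-s$, and the walk is positive at the $t-s$ times $s+1..t$.

(b) For $s\in0..n$ let $V_s:=\max_{r\in s..n}(G_n-G_r)$, so that $V_n=0$. For $s<n$ we have
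\[
V_s-V_{s+1}=(G_n-G_s-V_{s+1})^+\le g_{s+1}^+\le1.
\]
This difference is positive only if $G_r>G_s$ for all $r\in s+1..n$. By stationarity, that event has probability $\Pr(\sigma>n-s)$. Summing over $s$ gives
\[
\E V_0\le\sum_{t=1}^n\Pr(\sigma>t)\le\E\min\{\sigma,n\}.
\]
Every $t\in1..n$ with $G_n-G_{n-t}>\epsilon t$ satisfies $t<V_0/\epsilon$, so there are at most $V_0/\epsilon$ such $t$. By stationarity, their expected number is $\sum_{t=1}^n\Pr(G_t>\epsilon t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nominal}]
Fix a local function $f$ of order $u$ and $\epsilon>0$. Let $U^\mu_j(n)$ be the number of $t\in1..n$ for which $S_t(f)>(\mu(f)+\epsilon)t$ in the row $\x^\mu_j$. Thus $\E U^\mu_j(n)=H_\mu(n;f,\epsilon)$. Of the windows of $\y$ that start in the $j$th segment, fewer than $u$ extend beyond it. The others are among the first $\tau_j-\tau_{j-1}$ windows of its row. Applying Lemma~\ref{lem:walk}(a) to each row, we obtain, whatever the rule,
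\begin{equation}\label{eq:path}
S(\y,f)\le n(\bar\mu(f)+\epsilon)+uk+\sum_{\mu\in\M}\sum_{j=1}^kU^\mu_j(n).
\end{equation}
Put $Z_n(f):=n^{-1}\sum_{\mu\in\M}\sum_{j\le n/\ell_n}U^\mu_j(n)$, a quantity that does not involve the rule. For a cube $B$ of dimension $u$, inequality \eqref{eq:path} for $\I_B$ and for $1-\I_B$ gives, for large $n$,
\begin{equation}\label{eq:bound}
|\fr_\y(B)-\bar\mu(B)|\le\epsilon+\frac{2u}{\ell_n}+Z_n(\I_B)+Z_n(1-\I_B).
\end{equation}
In cases (a), (c) and (d) it is therefore enough to show that $Z_n(f)\to0$, in the appropriate sense, for each $f\in\F$ and each rational $\epsilon>0$.

In case (a) we have $\E Z_n(f)\le\sum_\mu H_\mu(n;f,\epsilon)/\ell_n\to0$.

In case (c) only boundedly many rows enter $Z_n(f)$. For each of them $\sup_nU^\mu_j(n)<\infty$ almost surely, by the ergodic theorem.

In case (d) fix $\mu$ and write $p(t):=p_\mu(t;f,\epsilon)$. Let $C$ be such that $\ell_{2n}\le C\ell_n$ for all $n$. For $2^i<n\le2^{i+1}$ the contribution of $\mu$ to $Z_n(f)$ is at most
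\[
W_i:=2^{-i}\sum_{j\le2^{i+1}/\ell_{2^i}}U^\mu_j(2^{i+1}).
\]
By Kronecker's lemma, $\E W_i\le2CH_\mu(2^{i+1};f,\epsilon)/\ell_{2^{i+1}}\to0$. Counting each pair of times by its later member shows that $\E U^\mu_j(n)^2\le2\sum_{t\le n}tp(t)$. Since the rows are independent,
\[
\sum_{i\ge0}\operatorname{Var}W_i\le\sum_{i\ge0}\frac{2^{2-i}}{\ell_{2^i}}\sum_{t\le2^{i+1}}tp(t)\le16C\sum_{t\in\N}\frac{p(t)}{\ell_t}<\infty.
\]
Hence $W_i\to0$ almost surely.

In case (b) we use the ergodic theorem in $L^1$. It provides a constant $C$ such that $\E(S_t(f)-t\mu(f))^+\le\epsilon t+C$ for all $t$, under each $\mu\in\M$. Conditioning on the rule does not change the distribution of the rows. Splitting $S(\y,f)$ over the segments as before, we get
\[
\E\big(S(\y,f)-n\bar\mu(f)\big)^+\le\epsilon n+(C+u)n/\ell_n.
\]
As this holds for all $f\in\F$ and $\epsilon>0$, the statement follows.
\end{proof}

\paragraph{Trials.}
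The next two proofs use the following way of cutting a row. Given a local function $f$ of order $u$ and a level $c\in[0,1]$, let $\sigma$ be as in Lemma~\ref{lem:walk} for $g_i:=f(X_{i..i+u-1})-c$. Thus $\sigma$ is the first time at which the running average of $f$ is at most $c$. For integers $1\le L\le h$ let
\[
T:=\max\{L,\min\{\sigma,h\}\}.
\]
The \emph{trial} with parameters $(f,c,L,h)$ is the segment $X_{1..T+u-1}$. Its length is a bounded stopping time of the row, and it has exactly $T$ windows. If $\sigma\le L$ then $T=L$. If $\sigma>L$ then $T=\min\{\sigma,h\}$, so that $G_{T-1}\ge0$ and
\begin{equation}\label{eq:trial}
S_T(f)\ge cT-1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Proposition~\ref{prop:nominal}(a) shows that (i) implies (ii), and (iii) is a special case of (ii). Suppose that (i) fails. Then there are $f\in\F$ of some order $u$, numbers $\epsilon,\gamma>0$ and an infinite set $I\subseteq\N$ such that $H_\mu(n;f,2\epsilon)\ge\gamma\ell_n$ for $n\in I$. In particular $\mu(f)+2\epsilon<1$, and $\ell_n=o(n)$ along $I$. Below, $n\in I$ is large and $\ell:=\ell_n$.

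Consider the trial with $c=\mu(f)+\epsilon$, $L=\ell$ and $h=\lceil n/4\rceil$. By Lemma~\ref{lem:walk}(b),
\[
\E\min\{\sigma,h\}\ge\tfrac14\E\min\{\sigma,n\}\ge\tfrac14\epsilon\gamma\ell.
\]
The time $\sigma$ does not depend on $n$ and is almost surely finite by the ergodic theorem. Hence $\E\min\{\sigma,\ell\}=o(\ell)$, and
\[
Q:=\E\big[T\,\I\{\sigma>\ell\}\big]\ge\E\min\{\sigma,h\}-\E\min\{\sigma,\ell\}\ge\tfrac15\epsilon\gamma\ell.
\]
Define the excess of the trial as $W:=S_T(f)-\mu(f)(T+u-1)$. If $\sigma>\ell$ then $W\ge\epsilon T-u$ by \eqref{eq:trial}. Otherwise $W\ge-|S_\ell(f)-\mu(f)\ell|-u$, and the expectation of the right-hand side is $-o(\ell)$. Therefore
\[
\E W\ge\epsilon Q-o(\ell)\ge\frac{\epsilon Q}2,\qquad
\E(T+u-1)\le Q+2\ell\le\Big(1+\frac{10}{\epsilon\gamma}\Big)Q.
\]
It follows that $\E W\ge b\,\E(T+u-1)$ for some $b>0$ that does not depend on $n$.

The rule performs trials on successive rows until their total length is at least $n/2$, and fills the rest of the sample with one segment from the next row. It is causal. All its segments have length at least $\ell$, since the last one has length at least $n/2-h-u$. The number $J$ of trials is a bounded stopping time for the i.i.d.\ sequence of rows. By Wald's identity, applied twice, the expected total excess of the trials is
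\[
\E J\cdot\E W\ge b\,\E J\cdot\E(T+u-1)\ge bn/2.
\]
The row of the last segment has distribution $\mu$ and is independent of the length of that segment. Its expected excess is thus at least $-u$. Windows that cross a change point contribute nonnegative terms. Altogether,
\[
\E S(\y,f)\ge(\mu(f)+b/2)n-u
\]
for all large $n\in I$. For the other values of $n$ let the rule use a single segment. If $d(\fr_\y,\mu)$ tended to $0$ in probability, bounded convergence would give $\E S(\y,f)/n\to\mu(f)$. So (iii) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imitate}]
Since $\X$ is finite, the stationary processes form a compact convex set. The frequency functions of any words whose lengths tend to infinity have a limit point, and every such limit point is a stationary process. The ergodic theorem gives $\mu\in\Lambda(\mu)$. For a local function $f$ put
\[
\psi(f):=\max_{\nu\in\K(\mu)}\nu(f)=\sup_{\nu\in\Lambda(\mu)}\nu(f).
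\]
By the separation theorem, a stationary $\nu$ belongs to $\K(\mu)$ if and only if $\nu(f)\le\psi(f)$ for all local $f$, and it is enough to check rational-valued $f$. We claim that
\begin{equation}\label{eq:psi}
\sum_{t\in\N}\mu(S_t(f)>ct)\quad\text{is infinite if }c<\psi(f),\text{ and finite if }c>\psi(f).
\end{equation}
If $c<\psi(f)$, take $\nu\in\Lambda(\mu)$ with $\nu(f)>c$. For small $\epsilon$, the event $d(\fr_{X_{1..t}},\nu)<\epsilon$ implies $S_t(f)\ge S(X_{1..t},f)>ct$, so the series diverges. If $c>\psi(f)$, the compact set of stationary $\nu$ with $\nu(f)\ge c$ is disjoint from $\Lambda(\mu)$. It can be covered by finitely many open balls $O$, each with $\sum_t\mu(\fr_{X_{1..t}}\in O)<\infty$. For all large $t$, the inequality $S_t(f)>ct$ forces $\fr_{X_{1..t}}$ into one of these balls. Indeed, a sequence of exceptions would have a stationary limit point $\nu$ outside the balls with $\nu(f)\ge c$. This proves \eqref{eq:psi}.

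\smallskip
(i) Take a rational-valued $f$ and a rational $c>\psi(f)$, and apply \eqref{eq:path} with $\epsilon=c-\mu(f)$. By \eqref{eq:psi} the i.i.d.\ variables $U_j:=\sup_nU^\mu_j(n)$ are integrable. Hence, almost surely, $\sup_kk^{-1}\sum_{j\le k}U_j<\infty$ for all these $f$ and $c$. This event does not involve the change points. If $\tau_j/j\to\infty$, then the number of segments that meet $1..n$ is $o(n)$, and \eqref{eq:path} gives $S(Y_{1..n},f)\le cn+o(n)$. So every limit point $\nu$ satisfies $\nu(f)\le\psi(f)$ for all rational-valued $f$.

\smallskip
(ii) Fix $r\in\N$. Consider all bounded random integers $T\ge r^2$ such that $T+r-1$ is a stopping time of a row, where an independent seed may be used. To each of them attach the probability vector on $\X^r$ with coordinates
\[
\pi_T(w):=\E S_T(\I_w)/\E T.
\]
The set $\Gamma_r$ of these vectors is convex: if the seed chooses between $T$ and $T'$ with a probability that runs through $[0,1]$, the resulting vector runs through the whole line segment between $\pi_T$ and $\pi_{T'}$.

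We show that the $r$-dimensional marginal of $\nu$ lies in the closure of $\Gamma_r$. If not, there are $f:\X^r\to[0,1]$ and $c$ with
\[
\sup_T\E S_T(f)/\E T<c<\nu(f)\le\psi(f).
\]
Take the trial with parameters $(f,c,r^2,h)$. Apply Lemma~\ref{lem:walk}(b) with $0<\epsilon<\psi(f)-c$. Together with \eqref{eq:psi}, it shows that $\E T\to\infty$ as $h\to\infty$. Moreover $S_T(f)\ge cT-r^2$, by \eqref{eq:trial} if $\sigma>r^2$ and trivially otherwise. Thus $\liminf_h\E S_T(f)/\E T\ge c$, a contradiction.

We can therefore choose $T_r$ with $\sum_{w\in\X^r}|\pi_{T_r}(w)-\nu(w)|\le1/r$. Put $\vartheta_r:=T_r+r-1$. Let $r(j)\to\infty$ so slowly that the deterministic upper bound on $\vartheta_{r(j)}$ is $O(j^{1/4})$. The rule cuts the $j$th row at $\vartheta_{r(j)}$, using independent seeds. It is causal, and its segment lengths tend to infinity.

Fix a word $w$ of length $u$. Let $W_j$ be the number of occurrences of $w$ inside the $j$th segment, minus $\nu(w)(\tau_j-\tau_{j-1})$. If $r=r(j)\ge u$, summing over the words of length $r$ that begin with $w$ gives
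\[
|\E W_j|\le\frac{\E T_r}r+r\le\frac2r\,\E(\tau_j-\tau_{j-1}).
\]
Hence $\sum_{i\le j}\E W_i=o(\E\tau_j)$. The pairs $(W_j,\tau_j-\tau_{j-1})$ are independent and bounded by $O(j^{1/4})$. By Kolmogorov's strong law, $\sum_{i\le j}(W_i-\E W_i)=o(j)$ and $\tau_j-\E\tau_j=o(j)$ almost surely. So $\sum_{i\le j}W_i=o(\tau_j)$. At most $uj=o(\tau_j)$ occurrences of $w$ cross the first $j$ change points, and $\tau_{j+1}-\tau_j=o(\tau_j)$. It follows that $\fr_{Y_{1..n}}(w)\to\nu(w)$ almost surely, for each of the countably many words $w$.

\smallskip
(iii) We have $\K(\mu)=\{\mu\}$ exactly when $\psi(f)=\mu(f)$ for all $f\in\F$. The first assertion now follows from \eqref{eq:psi}. For the second, we use the fact that the ergodic processes form a dense $G_\delta$ subset of the stationary ones \cite{P61}. Let $\nu$ range over a countable dense set of ergodic processes, and let $i\in\N$. The set of stationary $\mu$ with
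\[
\sum_t\mu\big(d(\fr_{X_{1..t}},\nu)<1/i\big)>i
\]
is open, since each term is continuous in $\mu$. It is dense, since it contains $(1-q)\mu'+q\nu$ for all stationary $\mu'$ and all $q\in(0,1]$. The ergodic processes that lie in all these sets form a residual set. For each of them $\Lambda(\mu)$ is dense, so $\K(\mu)$ contains all stationary processes.
\end{proof}

The next lemma shows that $D$ separates bags, uniformly over the shares.

\begin{lemma}\label{lem:D}
Let $\bar\mu$ and $\bar\mu'$ be mixtures of the bags $\M$ and $\M'$ in which all weights are at least $\lambda$. If $\M=\M'$ then $D(\bar\mu,\bar\mu')=0$. Otherwise $D(\bar\mu,\bar\mu')$ is at least a positive constant that depends only on $\M$, $\M'$ and $\lambda$.
\end{lemma}
\begin{proof}
If $\M=\M'$ then $\lambda\bar\mu\le\lambda\sum_{\mu\in\M}\mu\le\bar\mu'$, and symmetrically, so $D=0$.

Conversely, suppose that $D(\bar\mu,\bar\mu')=0$. Then $\lambda\bar\mu\le\bar\mu'$ on cubes. The inequality extends to open subsets of $\X^u$, which are countable disjoint unions of cubes. It then extends to Borel subsets of $\X^u$ by outer regularity, and to all measurable subsets of $\X^\N$ by the monotone class theorem. For $\mu\in\M$, consider the set of sequences whose frequencies converge to $\mu$. It has measure $1$ under $\mu$ and measure $0$ under every other stationary ergodic process. Its $\bar\mu'$-measure is at least $\lambda^2$, so $\mu\in\M'$. By symmetry $\M=\M'$.

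Thus, for different bags, $D$ is positive on the compact set of permitted weights. It is continuous in the weights, so its minimum is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\bar\mu_i$ be the nominal distribution of $\y_i$. From \eqref{eq:D},
\[
|\widehat D(i,j)-D(\bar\mu_i,\bar\mu_j)|\le2d(\fr_{\y_i},\bar\mu_i)+2d(\fr_{\y_j},\bar\mu_j)+4/n.
\]
Admissible rules have $k\le n/\ell_n$, so Proposition~\ref{prop:nominal} applies. Consider the event that every value of $\widehat D$ within a cluster of $\G$ is smaller than every value between clusters. By Lemma~\ref{lem:D}, its probability tends to $1$ in cases (a) and (b), and it almost surely holds for all large $n$ in cases (c) and (d). On this event each new centre comes from a cluster that has no centre yet, and each sample is assigned to the centre of its own cluster. The output is then $\G$.

Each of the $N\lfloor\log_2n\rfloor$ frequencies takes $O(n\log n)$ operations. The algorithm needs at most $mN$ values of $\widehat D$, each of which takes $O(\log n)$ operations.
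\end{proof}

For Theorem~\ref{thm:sharp}(i) we need a deviation bound of a standard type \cite{B87,Rio17}. We include a proof of the form that we use.

\begin{lemma}\label{lem:mixing}
For all $f\in\F$ and $\epsilon>0$ there is a constant $C$ such that, for all stationary ergodic $\mu$ and all $n$,
\[
H_\mu(n;f,\epsilon)\le C\Big(1+\sum_{t=1}^n\alpha_\mu(t)\Big).
\]
\end{lemma}
\begin{proof}
Let $u$ be the order of $f$, let $r:=\lceil8/\epsilon\rceil$, and consider $t$ such that $q:=\lfloor t/r\rfloor\ge\max\{r,u\}$. Divide the first $rq$ terms of $S_t(f)$ into $r$ consecutive blocks of $q$ terms. Fewer than $r\le q$ terms remain. Call a block high if its sum exceeds $(\mu(f)+\epsilon/2)q$. If at most three blocks are high, then
\[
S_t(f)\le(\mu(f)+\epsilon/2)t+4q\le(\mu(f)+\epsilon)t.
\]
If at least four are high, then two of them have at least two blocks between them. The variables on which these two depend are at distance at least $2q-u\ge q$. Hence
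\[
p_\mu(t;f,\epsilon)\le r^2\big(p_\mu(q;f,\epsilon/2)^2+\alpha_\mu(q)\big).
\]
Since $f$ is an indicator, two of its terms at lag $s\ge u$ have covariance at most $\alpha_\mu(s-u+1)$. Chebyshev's inequality gives
\[
p_\mu(q;f,\epsilon/2)\le\frac8{\epsilon^2}\Big(\frac uq+\frac1q\sum_{s\le q}\alpha_\mu(s)\Big).
\]
By Hardy's inequality and the bound $\alpha_\mu\le1/4$,
\[
\sum_{q\le n}\Big(\frac1q\sum_{s\le q}\alpha_\mu(s)\Big)^2\le4\sum_{s\le n}\alpha_\mu(s)^2\le\sum_{s\le n}\alpha_\mu(s).
\]
Each value of $q$ comes from at most $r$ values of $t$, and only boundedly many $t$ were excluded. Summing over $t\le n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Part (i) follows from Lemma~\ref{lem:mixing} and Theorem~\ref{thm:alg}. For part (ii), take $\gamma>0$ and an infinite set $I$ with $A(n)\ge\gamma\ell_n$ for $n\in I$. Since $A(n)=o(n)$, we have $\ell_n=o(n)$ along $I$. Let $\zero$ and $\one$ be the two constant binary processes. We construct a regime $\eta$ with rare long runs of zeros. We then show that selection among these runs cannot be told from the presence of $\zero$ in the bag.

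\smallskip\noindent\emph{Step 1: the regime $\eta$.}
We use the standard model of Poisson random intervals. Let $C:=150/(\gamma\epsilon)$. Independently for each $s\in\mathbb Z$ and $g\ge2$, place a Poisson number of copies of the interval $s..s+g-1$, with mean
\[
\rho_g:=C\,\frac{a(g-1)-a(g)}g.
\]
Thus $\sum_{g>t}g\rho_g=Ca(t)$ for all $t\in\N$. Let $X_t:=0$ if $t$ is covered by an interval, and $X_t:=1$ otherwise. Let $\eta$ be the distribution of $\langle X_t\rangle_{t\in\N}$. It is stationary. It differs from $\zero$ and $\one$, because $\eta(X_1=1)=e^{-Ca(1)}$.

The sequences $\langle X_i\rangle_{i\le s}$ and $\langle X_i\rangle_{i\ge s+t}$ depend on each other only through the intervals that contain both $s$ and $s+t$. The mean number of these is $\sum_g(g-t)^+\rho_g\le Ca(t)$. If the second sequence is computed with an independent copy of this family, the two sequences become independent, and the second one changes with probability at most $2Ca(t)$. Hence $\beta_\eta(t)\le2Ca(t)$.

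The mean number of intervals that contain $1..t$ is $\sum_g(g-t+1)^+\rho_g\ge Ca(2t)/2$. Consequently
\[
\eta(X_1=\dots=X_t=0)\ge1-e^{-Ca(2t)/2}.
\]
The right-hand side is positive for all $t$, and is at least $Ca(2t)/4$ for all large $t$.

From now on $n\in I$ is large, $\ell:=\ell_n$ and $h:=\lceil n/8\rceil\ge2\ell$. Let $R$ be the minimum of $h$ and the number of leading zeros in a row with distribution $\eta$. Since $a$ is nonincreasing,
\[
2\sum_{t\le h}a(2t)\ge A(2h)-a(1)\ge A(n)/4-1.
\]
Therefore
\begin{equation}\label{eq:ER}
\E R=\sum_{t=1}^h\eta(X_1=\dots=X_t=0)\ge\frac{CA(n)}{32}-O(1)\ge\frac{C\gamma\ell}{40}.
\end{equation}

\smallskip\noindent\emph{Step 2: rounds with the bag $\{\eta,\one\}$.}
A round starts with a new $\eta$-segment. If its first $\ell$ symbols are not all zero, the segment is closed at length $\ell$ and is followed by a $\one$-segment of length $\ell$. Otherwise it is closed just after its first $1$ or after $h$ zeros, whichever comes first. It is then followed by a $\one$-segment of length $\ell$ or $\ell+1$, so that the round reads $0^R1^{\ell+1}$.

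\smallskip\noindent\emph{Step 3: rounds with the bag $\{\eta,\one,\zero\}$.}
Put $z(r):=\Pr(R\ge r\mid R\ge\ell)$ and $q:=z(2\ell)>0$. For each round the seed supplies a variable $M$ with values in $\{\ell,\dots,2\ell-1\}\cup\{\infty\}$, such that
\[
\Pr(M=\infty)=q,\qquad\Pr(r\le M<\infty)=1-q/z(r),\quad r\in\ell..2\ell.
\]
This is a probability distribution, since $1-q/z(r)$ is nonincreasing, equals $1-q$ at $r=\ell$ and vanishes at $r=2\ell$. The seed also supplies an independent variable $R'$, distributed as $R$ given $R\ge2\ell$.

The round starts with a new $\eta$-segment, and proceeds as in Step~2 unless the first $\ell$ symbols are all zero. In that case there are two possibilities.
\begin{itemize}
\item If $M<\infty$, the segment is closed just after its first $1$ or after $M$ zeros, whichever comes first. A $\one$-segment of length $\ell$ or $\ell+1$ completes the round to $0^{\min\{R,M\}}1^{\ell+1}$.
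\item If $M=\infty$, the segment is closed at length $\ell$. It is followed by a $\zero$-segment of length $R'-\ell\ge\ell$ and a $\one$-segment of length $\ell+1$, so that the round reads $0^{R'}1^{\ell+1}$.
\end{itemize}
Given that the first $\ell$ symbols are zero, the probability that the round has at least $r$ leading zeros is
\[
q+\Big(1-\frac q{z(r)}\Big)z(r)=z(r)\quad\text{for }r\in\ell..2\ell,\qquad
q\cdot\frac{z(r)}q=z(r)\quad\text{for }r>2\ell.
\]
So the word produced by a round has exactly the same distribution as in Step~2. A round contains a $\zero$-segment if and only if its word has at least $2\ell$ leading zeros. In every round, at most $3\ell$ symbols come from regimes other than $\zero$.

\smallskip\noindent\emph{Step 4: the two rules.}
Each rule performs rounds until their total length is at least $n/2$. A round has length at most $h+\ell+1$, so at least $n/3$ positions remain. The first rule fills them with an $\eta$-segment and a $\one$-segment whose lengths differ by at most one.

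For the second rule, let $F$ be the total length of the $\zero$-segments in the rounds. If $F\ge n/10$, this rule finishes like the first. Otherwise it fills the remaining positions with three segments from $\eta$, $\one$ and $\zero$, whose lengths differ by at most one. Both rules are causal. Their segments have length at least $\ell$, consecutive regimes differ, and all shares are at least $1/10$.

The words of the rounds are i.i.d., with the same distribution under both rules, and $F$ is a function of these words. Hence the total variation distance between the distributions of the two samples is at most $\Pr(F<n/10)$.

Let $J$ be the number of rounds. Then $F\ge n/2-3\ell J$. The expected length of a round is at least $\E R$, so Wald's identity gives $\E J\le n/\E R$. By Markov's inequality and \eqref{eq:ER},
\[
\Pr\Big(F<\frac n{10}\Big)\le\Pr\Big(J>\frac{2n}{15\ell}\Big)\le\frac{15\ell}{2\,\E R}\le\frac{300}{C\gamma}=2\epsilon.
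\]
For the values of $n$ not covered so far, each rule divides the sample as evenly as possible into one segment per regime. Both rules are then admissible, since $\ell_n\le n/4$ for large $n$.

\smallskip\noindent\emph{Step 5: the two problems.}
In both problems $\y_1$ and $\y_2$ have the bags $\{\eta,\one\}$ and $\{\eta,\one,\zero\}$, and are divided evenly for all $n$. The sample $\y_3$ is independent of them. It is produced by the first rule in one problem and by the second rule in the other. The two ground truths differ. For all large $n\in I$ the two distributions of the data are within $2\epsilon$ in total variation. So the two error probabilities of any clustering function add up to at least $1-2\epsilon$. One of them is at least $1/2-\epsilon$ for infinitely many $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The positive statements are cases (b) and (c) of Theorem~\ref{thm:alg}. Suppose that $\liminf_n\ell_n/n=0$. Choose $n_1<n_2<\cdots$ along which $\ell_n/n$ decreases to $0$, and put $n_0:=0$. Define $a(t):=\ell_{n_i}/n_i$ for $n_{i-1}<t\le n_i$. Then $A(n_i)\ge\ell_{n_i}$ for all $i\ge1$, and Theorem~\ref{thm:sharp}(ii) applies.
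\end{proof}

\section{Conclusion}
When change points respond to the data, the speed of convergence in the ergodic theorem decides whether bags of distributions can be clustered at all. It enters through the partial sums of the Hsu--Robbins series, which the segment lengths have to outgrow. We close with comments on the scope of the results.

\paragraph{Necessity of the conditions.}
Theorem~\ref{thm:critical} is exact for each individual regime, but it is a statement about frequencies. The lower bound in Theorem~\ref{thm:sharp} holds for all algorithms, but it is a statement about a class of regimes. We do not claim that every regime that violates \eqref{eq:H} defeats every algorithm.

The phenomenon depends on each segment starting a new row, as it does in \cite{KR19} and as is natural when a device or a job is replaced. Suppose instead that each regime had a single path, which is resumed where it was left. A regime would then contribute one prefix of that path, up to $O(k)$ windows at the change points. Since $\max_{t\le n}|S_t(f)-t\mu(f)|=o(n)$ almost surely, any $o(n)$ endogenous changes would be harmless.

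\paragraph{Extensions and generalizations.}
Our thresholds are exact for weak consistency. For strong consistency, let the rows be independent and let $\ell_n$ be nondecreasing with $\ell_{2n}=O(\ell_n)$. Lemma~\ref{lem:mixing} and summation by parts show that case (d) of Proposition~\ref{prop:nominal} holds on $\mathcal P(a)$ whenever $\sum_ta(t)/\ell_t<\infty$. For $a(t)=t^{-\gamma}$ with $\gamma<1$, the critical exponent is therefore $1-\gamma$ for both notions of consistency. We have not determined the exact almost sure threshold between the conditions $A(n)=o(\ell_n)$ and $\sum_ta(t)/\ell_t<\infty$.

\paragraph{Finite-time guarantees.}
Inequality \eqref{eq:bound} holds for every $n\ge u$ at which $k\le n/\ell_n$. Taking expectations gives
\[
\E|\fr_\y(B)-\bar\mu(B)|\le\epsilon+\frac1{\ell_n}\Big(2u+\sum_{\mu\in\M}\big[H_\mu(n;\I_B,\epsilon)+H_\mu(n;1-\I_B,\epsilon)\big]\Big),
\]
uniformly over the rules and over the dependence between the rows. Known bounds on the mixing coefficients thus give explicit bounds on the selection bias, through Lemma~\ref{lem:mixing}.

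\end{document}
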